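# Measurements as Parity Checks: Energy Limits of Uncoded Unreliable Memories for Quantized Kalman Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies a steady-state Kalman filter whose estimate is stored, without check bits, in memory cells that fail less often when given more energy. We fix the accuracy and let the number $n$ of integer bits grow. With fewer measurements than states, linear filters need memory energy of order $n^2$ even under bitwise water-filling. We construct a nonlinear filter that corrects bit flips using the next measurement, and we prove a lower bound for all filters that store only their own estimate. For every Gaussian model with invertible dynamics and a stable Kalman filter, the two bounds determine the least energy at a single supply level up to a constant factor. Under any allocation, the least energy has order $n^2$ exactly when the product of the measurement and transition matrices has a nonzero integer null vector. For almost every choice of state coordinates it has order $n$, provided the measurement matrix is nonzero. In position–velocity tracking, every exponent between 1 and 2 occurs for some sampling period. The results are asymptotic and assume exact arithmetic, a random scale factor drawn offline, and no overflow.

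## I. Introduction

Memory accesses account for much of the energy of embedded signal processing [4]. Lowering the supply voltage saves energy but makes stored bits unreliable [3]. Kim et al. [2] showed how to divide energy among the bits of a word by water-filling. Kern et al. [1] applied this to Kalman filtering. They treat bit flips as additive noise, propagate its covariance through the filter, and report a 56% saving over uniform allocation. We know of no later improvement for uncoded storage.

Water-filling gives each bit an energy proportional to its position, so $n$ integer bits cost order $n^2$. This matters in tracking, where the state wanders over a range much larger than the estimation error. A good error-correcting code would reduce the cost to order $n$, but needs order $n$ extra cells. Other protection methods also add redundancy [5], [6]. Methods that do not, such as changing the number representation [7] or the state-space realization [8], reduce the effect of errors without correcting them.

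A Kalman filter, however, already receives redundant information. The next measurement is close to a known linear function of the stored estimate, so a large flip appears in the innovation. Using innovations to detect faults is classical [9], as is penalizing outliers in state estimation [10]. The difficulty here is that one scalar measurement may have to identify many simultaneous flips in several words, exactly and at every step.

Whether it can do so turns out to be a question of arithmetic. Rational independence is known to let one real number carry several integers, in interference alignment [13], [14] and in integer regression and sparse recovery [15], [16]. We borrow that idea, together with the notion of weight used for arithmetic codes [11], [12]. Those works do not treat memory energy or a decoder whose mistakes feed back into its input.

The contributions are as follows, under the assumptions of Section II.

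1. We construct a filter that corrects flips from the innovation, with an error bound uniform in time (Theorem 1).
2. We prove a lower bound for all uncoded filters. It matches the construction at a single supply level. For free allocation, it matches for infinitely many $n$ (Theorem 2).
3. We characterize the models that need order $n^2$. They include all models with integer $H$ and $F$ and fewer measurements than states; integer matrices are the case developed in [1]. Almost every change of coordinates reduces the cost to order $n$ (Theorem 3).
4. In the tracking problem of [1], we show that the sampling period can produce any exponent in $[1,2]$ (Theorem 4).

Section II gives the model and Section III analyzes the error. Section IV bounds the energy, and Section V treats the tracking example. The longer proofs are in the appendices.

## II. System Model

Throughout, $\|\cdot\|$ is the maximum norm and $\log$ has base 2. The letter $C$ denotes positive constants that may change from line to line and never depend on $n$ or on time.

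### A. Kalman filter

Let
$$x_{k+1}=Fx_k+u_k\in\mathbb R^c,\qquad y_k=Hx_k+v_k\in\mathbb R^d,$$
with independent white Gaussian noises of covariances $Q$ and $R\succ0$. We assume that $F$ is invertible and that the Riccati equation has a stabilizing solution. Let $K$ and $P$ be the steady-state gain and a posteriori covariance, and let $x_0\sim\mathcal N(\xi,P)$ be independent of the noises. Put
$$G=HF,\qquad D=F-KG.$$
The Kalman estimate satisfies $\hat x_0=\xi$ and
$$\hat x_{k+1}=D\hat x_k+Ky_{k+1}=F\hat x_k+K\nu_{k+1}.\tag{1}$$
The innovations $\nu_{k+1}=y_{k+1}-G\hat x_k$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and $D$ has spectral radius below 1.

### B. Unreliable memory

We use the memory of [1]. It holds $c$ words, each with a reliable sign and $B=n+m$ magnitude bits, of which $m$ are fractional. We view its content as a vector $Z\in\mathbb Z^c$ with $\|Z\|<2^B$, and store zero with a positive sign.

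The cells at level $b\in\{0,\dots,B-1\}$ form a bank with energy $e_b\ge(\ln2)/a$. At each step they flip independently with probability
$$p_b=\exp(-ae_b)\le1/2.$$
The energy per word is $e_{\rm tot}=\sum_be_b$. We write $Z\oplus A$ for the content after the cells in the set $A$ have flipped. The set that flips at step $k$ is $A_k$.

### C. Uncoded filters

An *uncoded filter* consists of scale factors $\lambda_k\in[1/2,1]$ and arbitrary measurable maps $\phi_k$, with
$$Z_0=\phi_0(\xi),\qquad Z_{k+1}=\phi_{k+1}(Z_k\oplus A_k,\;y_{k+1}),\qquad \bar x_k=\frac{Z_k}{2^m\lambda_k}.\tag{2}$$
Thus the only stored data is the filter's output $\bar x_k$ in fixed point. The factors and maps are chosen offline, like the gains in [1]. They may be random, independently of the state, noises and faults.

Let $\Omega_k$ be the no-overflow event that $\|\hat x_j\|\le2^{n-1}$ for all $j\le k$. The performance constraint is
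$$\mathbb E\big[\|\bar x_k-\hat x_k\|_2^2\,\mathbf 1_{\Omega_k}\big]\le\epsilon\quad\text{for all }k\ge0\text{ and all }\xi.\tag{3}$$
By orthogonality, the left side is the excess mean squared error on $\Omega_k$.

Let $E_n$ be the infimum of $e_{\rm tot}$ subject to (3). Let $E_n^{\rm u}$ be the infimum when all banks have the same energy. The optimum with any limited number of energy levels lies between them.

Apart from the scale factors, two conventions differ from [1]. Arithmetic and offline coefficients are exact. Also, the error is measured on the word that is written, since no processing can improve a raw faulty read. As in [1], only memory energy is counted.

## III. Error Analysis

### A. Linear filters

These conventions do not help linear filters. Suppose $\operatorname{rank}G<c$, take $\lambda_k=1$, and apply (1) to the faulty read with any gain $K'$. Given the stored word, the components of the read are independent, each with variance
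$$\sigma_\gamma^2=\sum_b4^{b-m}p_b(1-p_b).$$
The matrix $F-K'G$ agrees with $F$ on $\ker G$. The mean squared error of the update is therefore at least $\sigma_\gamma^2/C$. Keeping it bounded forces $p_b\le C4^{-b}$, so for fixed $m$
$$a\,e_{\rm tot}\ge(\ln2)\,n^2-O(n).\tag{4}$$
The water-filling solution of [1] has $ae_b=2b\ln2+O(\log n)$ and attains this leading term.

### B. Errors that the measurement cannot see

Every integer has a unique *nonadjacent form*: a binary expansion with digits in $\{0,\pm1\}$ and no two consecutive nonzero digits. It has the fewest nonzero digits among all expansions with digits in $\{0,\pm1\}$ [11].

For $q\in\mathbb Z^c$, let the *weight* $w(q)$ be the total number of nonzero digits in the nonadjacent forms of its entries. If the highest one is at level $J$, then $2^{J-1}<\|q\|<2^{J+1}$.

Let $g=\max(1,\|G\|)$, using the induced norm. Call $q$ *silent* if $\|Gq\|\le2g$. Define
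$$\sigma_n=\max_q\frac{\log\|q\|}{w(q)},\qquad \tau_n=\max_q\frac{(\log\|q\|)^2}{w(q)},$$
where both maxima are over silent $q$ with $0<\|q\|\le2^n$. Twice a coordinate vector is silent, so $1\le\sigma_n\le n$. A large $\sigma_n$ means that a few flips can cause a large error that the measurement misses.

Let $q^{[s]}$ be obtained by deleting the digits below level $s$ and dividing by $2^s$. Then
$$w(q^{[s]})\le w(q),\qquad\|q^{[s]}-2^{-s}q\|<1,\qquad\|Gq^{[s]}\|\le2^{-s}\|Gq\|+g.\tag{5}$$
In particular, if $q$ is silent then so is every $q^{[s]}$.

**Lemma 1.** *If $q\in\mathbb Z^c$ and $0<\|q\|\le2^B$, then*
$$\log\|q\|\le\sigma_nw(q)+\log(1+\|Gq\|)+m+2.$$

*Proof.* Take $s=m+\lceil\log(1+\|Gq\|)\rceil$. By (5), $q^{[s]}$ is silent and has norm at most $2^n$. Hence $\|q^{[s]}\|\le2^{\sigma_nw(q)}$ and $\|q\|\le2^s(2^{\sigma_nw(q)}+1)$. ∎

We also need a counting bound. Put $\alpha=1/(4\log(36c))$. The number of ways to place at most $\alpha i$ digits $\pm1$ in $3ci$ cells is
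$$\sum_{r\le\alpha i}\binom{3ci}{r}2^r\le(36c)^{\alpha i}\Big(1+\frac1{18c}\Big)^{3ci}\le2^{i/2}.\tag{6}$$

### C. Correction of one read

Given a read $\tilde Z$ and a vector $Y\in\mathbb R^d$, the decoder computes
$$\hat A=\arg\min_{A'}\Big\{\kappa|A'|+\log\big(1+\|Y-G(\tilde Z\oplus A')\|\big)\Big\},\qquad\hat Z=\tilde Z\oplus\hat A,\tag{7}$$
breaking ties in a fixed order. As in Fano's metric [17], each presumed flip has a price and each explained digit earns a reward. Because of the logarithm, the decoder need not know the size of the noise in $Y$. That size depends on its own earlier mistakes.

Set
$$h=\log(5g),\qquad\kappa_0=32(\sigma_n+m+h+3)+4/\alpha.$$

**Lemma 2.** *Let $\kappa\ge\kappa_0$, and let $A$ contain each cell independently with probability $p\le2^{-13\kappa}$. Let $\lambda$ be uniform on $[1/2,1]$ and independent of $A$. Let the stored vector $Z$ and a vector $\rho$ with $\|\rho\|\le g$ be arbitrary functions of $\lambda$. For any fixed $\zeta\in\mathbb R^d$, decoding $\tilde Z=Z\oplus A$ with $Y=GZ+\lambda\zeta+\rho$ gives*
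$$\mathbb E\|\hat Z-Z\|^2\le C\,2^{-\kappa/12}(1+\|\zeta\|^2),$$
*where $C$ depends only on $c$ and $g$.*

The proof is in Appendix A. The bound does not involve the range $2^B$, and its coefficient can be made small.

The random scale is there to prevent persistent mistakes. In tracking with period $\delta t$, a velocity error of $2^b/\delta t$ produces the same innovation as a position error of $2^b$. A decoder at a fixed scale could blame the position at every step and leave the velocity wrong.

### D. Total error

Choose an inner-product norm $\|\cdot\|_*$ in which $D$ has operator norm $\varrho<1$. Let $\Pi$ be the nearest-point projection, in that norm, onto the cube $\{\|x\|\le2^{n-1}\}$. Draw the $\lambda_k$ independently and uniformly from $[1/2,1]$, and put $\mu_k=2^m\lambda_k$.

**Algorithm 1.** Start from $z_0=\Pi\xi$. At step $k$:

1. Store $Z_k$, the entrywise rounding of $\mu_kz_k$.
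2. Read $Z_k\oplus A_k$ and compute $\hat Z_k$ by (7) with $Y=\mu_ky_{k+1}$.
3. Set $z_{k+1}=\Pi(D\hat Z_k/\mu_k+Ky_{k+1})$.

This is an uncoded filter in the sense of (2).

**Theorem 1.** *There are $m_0$ and $C_0$, depending only on the model, with the following property. For all $n\ge1$, $m\ge m_0$ and $\kappa\ge\kappa_0$, Algorithm 1 with energy $13\kappa(\ln2)/a$ in every bank satisfies (3) with $\epsilon=C_04^{-m}$.*

*Proof.* Constants in this proof depend only on the model. We have $\mu_ky_{k+1}=GZ_k+\lambda_k\zeta+\rho$, where
$$\zeta=2^m\big(\nu_{k+1}-G(z_k-\hat x_k)\big),\qquad\rho=G(\mu_kz_k-Z_k).$$
Condition on all measurements and on $(\lambda_j,A_j)_{j<k}$. This fixes $z_k$, $\zeta$ and $\Omega_k$, and makes $Z_k$ and $\rho$ functions of $\lambda_k$. Lemma 2 therefore applies.

Put $f_k^2=\mathbb E[\|z_k-\hat x_k\|_*^2\mathbf 1_{\Omega_k}]$ and $\eta_k=\hat Z_k/\mu_k-z_k$. Since $\kappa\ge32m$, the lemma gives
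$$\mathbb E[\|\eta_k\|_*^2\mathbf 1_{\Omega_k}]\le C4^{-m}+C2^{-\kappa/12}(1+f_k^2)\le C4^{-m}(1+f_k^2).$$
The projection is nonexpansive and fixes $\hat x_{k+1}$ on $\Omega_{k+1}\subseteq\Omega_k$. By (1) and Minkowski's inequality,
$$f_{k+1}\le\varrho f_k+C2^{-m}(1+f_k),\qquad f_0=0.$$
Choose $m_0$ so that $C2^{-m_0}\le(1-\varrho)/2$. Then $f_k\le C2^{-m}$ for all $k$. Finally, $\|\bar x_k-z_k\|\le2^{-m}$. ∎

*Decoding effort.* The search in (7) is exponential in the worst case. Suppose, however, that also $2^\kappa\ge cB+1$. Examine sets in order of size, and stop when the penalty alone exceeds the best score. Comparison with the true set shows that at most $2^{\kappa|A_k|}(1+\|Y-GZ_k\|)$ sets are examined. The two factors are independent. The first has mean at most $(1+2^{-12\kappa})^{cB}\le3$, and the second has mean $O(2^m)$ on $\Omega_k$. For fixed $m$, energy $O(n\sigma_n+n\log n)$ thus allows a bounded expected number of candidates per step before overflow.

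## IV. Energy Optimization

From now on, fix $m\ge m_0$ and $\epsilon\ge C_04^{-m}$. Constants may depend on the model, $a$, $m$ and $\epsilon$.

### A. Bounds for every model

**Theorem 2.** *For every model in Section II and all $n\ge1$,*
$$\frac{n\sigma_n}{C}\le E_n^{\rm u}\le Cn\sigma_n,\qquad\frac{n+\tau_n}{C}\le E_n\le E_n^{\rm u}.$$
*Moreover, $E_n\ge E_n^{\rm u}/C$ for infinitely many $n$.*

*Proof.* The upper bound is Theorem 1 with $\kappa=\kappa_0$. The lower bounds are proved in Appendix B.

If $\sigma_n$ is bounded, both energies have order $n$. Otherwise $\sigma_n>\sigma_{n-1}$ infinitely often. At such $n$ the maximizing vector has norm above $2^{n-1}$, so $\tau_n\ge(n-1)\sigma_n$. ∎

The lower bounds allow arbitrary maps $\phi_k$, including $\phi_0$. They therefore cover filters that hide checks in the low-order bits of their output.

### B. Dependence on the model and its coordinates

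Storing $U^{-1}\hat x_k$ in place of $\hat x_k$ gives a model of the same kind, with $G$ replaced by $GU$. Errors and ranges change by constant factors. A diagonal $U$ is simply a change of physical units.

**Theorem 3.** *Under the assumptions of Theorem 2:*

1. *If $HFq=0$ for some nonzero $q\in\mathbb Z^c$, then $E_n=\Theta(n^2)$.*
2. *Otherwise $E_n^{\rm u}=o(n^2)$. If in addition $HF$ has algebraic entries, then $E_n^{\rm u}=O(n^2/\log n)$.*
3. *If $H\ne0$, then for almost every $U\in\mathbb R^{c\times c}$ the transformed model has $E_n=\Theta(n)$ and $E_n^{\rm u}=\Theta(n)$. Here $m_0$ and $C_0$ are those of the transformed model. If no column of $HF$ vanishes, the same holds for almost every diagonal $U$.*

*Proof.* (1) The vectors $2^sq$ are silent and have the same weight, so $\tau_n\ge n^2/C$. Also $\sigma_n\le n$.

(2) Define
$$\psi(i)=\min\{\|Gv\|:v\in\mathbb Z^c,\ 0<\|v\|<2^{i+1}\},$$
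which is positive by hypothesis. Let a nonzero silent $q$ have digits at levels $J=J_1>\dots>J_r$. Thus $r\le w(q)$. Put $J_{r+1}=0$.

The vector $q^{[J_l]}$ is nonzero with norm below $2^{J-J_l+1}$, and $\|q-2^{J_l}q^{[J_l]}\|<2^{J_{l+1}+1}$. Applying $G$ gives $2^{J_l}\psi(J-J_l)\le4g2^{J_{l+1}}$, that is,
$$J_l-J_{l+1}\le\log\frac{4g}{\psi(J-J_l)}.$$
Induction on $l$ bounds $J$ by a function of $w(q)$. Hence the weights of silent vectors tend to infinity with their norms, and $\sigma_n=o(n)$.

For algebraic $G$, Liouville's inequality gives $\psi(i)\ge2^{-C(i+1)}$. (Clear denominators and take the field norm of a nonzero entry of $Gv$.) The recursion then gives $J+1\le C^{w(q)}$, so $\sigma_n=O(n/\log n)$.

(3) Draw the free entries of $U$ independently and uniformly from a bounded interval. Fix $q$ with $2^i\le\|q\|<2^{i+1}$, and choose $l$ with $|q_l|=\|q\|$. Choose a nonzero column $j$ of $G$, taking $j=l$ in the diagonal case.

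The vector $GUq$ is affine in $U_{jl}$, with slope of norm at least $2^i/C$. So $q$ is silent for $GU$ with probability at most $C2^{-i}$. By (6), at most $2^{i/2}$ such vectors have weight at most $\alpha i$.

By the Borel–Cantelli lemma, almost surely all but finitely many silent vectors have $w(q)>\alpha\lfloor\log\|q\|\rfloor$. Thus $\sigma_n$ is bounded, and Theorem 2 applies. ∎

In case 3, a constant energy per cell suffices however large $n$ is. This holds even with one scalar measurement and any fixed number of states.

## V. The Tracking Example

The first example of [1] has $Q\succ0$ and
$$F=\begin{bmatrix}1&\delta t\\0&1\end{bmatrix},\qquad H=\begin{bmatrix}1&0\end{bmatrix},\qquad G=\begin{bmatrix}1&\delta t\end{bmatrix},$$
with $\delta t=1$. By (4), linear filters need order $n^2$ for every $\delta t$.

**Theorem 4.** *Let $\delta t\in[1,2]$, with $m$ and $\epsilon$ fixed as in Section IV.*

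1. *For rational $\delta t$, $E_n=\Theta(n^2)$. If $\delta t=1$, $\lambda_0=1$ and $\phi_0$ is ordinary rounding, every filter satisfying (3) obeys (4).*
2. *For almost every $\delta t$, $E_n=\Theta(n)$.*
3. *For every $\gamma\in(1,2)$ there is a $\delta t$ with $E_n=\Theta(n^\gamma)$.*

*In each case $E_n^{\rm u}$ has the same order as $E_n$.*

The proof is in Appendix C. With ordinary rounding and the exact parameters of [1], no nonlinear processing of the reads improves the leading term of water-filling. Yet almost every change of $\delta t$ in this range, however small, lowers the least energy by a factor of order $n$.

## VI. Conclusion

The next measurement can replace check bits for the integer part of a stored Kalman estimate. How much it saves depends on how few binary digits a nearly null vector of $HF$ can have. Integer models with fewer measurements than states are the worst case, and generic coordinates give linear energy at one supply level.

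The results concern large range at fixed accuracy and give no saving on fractional bits. Our constants are too large to show a gain at the 20-bit word length simulated in [1], and the energy of decoding is not counted. Three questions remain open: the order of $E_n$ at every $n$ when $\tau_n$ is much smaller than $n\sigma_n$, whether the random scale can be removed, and how to decode efficiently at energy $O(n)$.

## Appendix A. Proof of Lemma 2

Let $\beta=\lfloor\log\|\zeta\|\rfloor$ if $\|\zeta\|\ge1$, and $\beta=0$ otherwise. Let $A^+$ be the flipped cells at levels at least $\beta$, and put $Z^+=\tilde Z\oplus A^+$. Then $\|Z^+-Z\|<2^\beta$, so
$$1+\|Y-GZ^+\|\le1+2^{\beta+1}+g+g2^\beta\le2^{\beta+h}.\tag{8}$$

**Step 1: bursts of flips.** Let $N(i)$ count the flips at levels in $[\beta-i,\beta+i]$, and set
$$T=\max_{i\ge0}\,(4\kappa N(i)-i)\ge0.$$
We have $p2^{12\kappa}\le2^{-\kappa}$ and $(1+2^{-\kappa})^c\le2$. A union bound over a flipped cell gives
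$$\mathbb E\big[2^{12\kappa N(i)};\,N(i)\ge1\big]\le c(2i+1)\,2^{-\kappa}\,2^{2i+1}.$$
Multiplying by $2^{-3i}$ and summing over $i$ yields
$$\mathbb E[2^{3T};\,T>0]\le C2^{-\kappa}.\tag{9}$$

**Step 2: noise that resembles flips.** For $1\le i\le\beta$, let $V_i$ consist of the vectors having an expansion with at most $\alpha i$ digits $\pm1$, all at levels in $[\beta-i,\beta+i]$. By (6), $|V_i|\le2^{i/2}$.

Let $I$ be the largest $i\in\{1,\dots,\beta\}$ such that
$$\|\lambda\zeta-Gv\|\le4g2^{\beta-i}\quad\text{for some }v\in V_i,\tag{10}$$
with $I=0$ if there is none. When $\beta\ge1$, some entry of $\zeta$ has magnitude at least $2^\beta$. Each $v$ then confines $\lambda$ to an interval of length $8g2^{-i}$. Therefore
$$\Pr(I=i)\le16g\,2^{-i/2}\qquad(i\ge1).\tag{11}$$
Since $I$ depends only on $\lambda$ and $T$ only on $A$, they are independent.

**Step 3: the size of a wrong correction.** Suppose $\hat A\ne A^+$. Put
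$$r=|\hat A\triangle A^+|\ge1,\qquad t=|A^+\setminus\hat A|.$$
Let $J$ be the highest level in $\hat A\triangle A^+$, and let $j=\max(J-\beta,0)$. Define $\ell\le\beta$ by $1+\|Y-G\hat Z\|=2^{\beta-\ell}$, and put $\bar\ell=\max(\ell,h)$.

We have $|\hat A|-|A^+|=r-2t$. Comparing the scores of $\hat A$ and $A^+$ and using (8) gives
$$\kappa r\le2\kappa t+\ell+h\le2\kappa t+2\bar\ell.\tag{12}$$
As $r\ge t$, the first inequality implies $-\ell\le\kappa t+h$. Hence $q=\hat Z-Z^+$ satisfies
$$1+\|Gq\|\le2^{\beta+h+1+\kappa t}.$$

The vector $q$ has an expansion with $r$ digits $\pm1$, the highest at level $J$. So $w(q)\le r$ and $\|q\|\ge2^{J-r+1}$. Lemma 1 and (12) give
$$j\le(\sigma_n+m+h+3)r+\kappa t\le\frac{\kappa r}{32}+\kappa t\le2\kappa t+\frac{\bar\ell}{16}.$$
Also $t\le N(j)$, so $2\kappa t\le(T+j)/2$. Substituting this here and in (12), we obtain
$$j\le T+\bar\ell/8,\qquad\kappa r\le T+3\bar\ell.\tag{13}$$

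**Step 4: the bound $\bar\ell\le\max(2T,h,I)$.** Assume $\ell>\max(2T,h)$, since otherwise there is nothing to prove. Put $i=\lceil\ell\rceil$, so $1\le i\le\beta$. By (13) and the definition of $T$,
$$j\le i,\qquad r+N(i)\le\frac{3.5\,i}{\kappa}+\frac{1.5\,i}{4\kappa}\le\alpha i.$$

The vectors $\hat Z$ and $Z$ differ only on $(\hat A\triangle A^+)\cup(A\setminus A^+)$. Let $v$ be the contribution to $\hat Z-Z$ from levels at least $\beta-i$. Then $v\in V_i$ and $\|\hat Z-Z-v\|<2^{\beta-i}$. Now
$$\lambda\zeta-Gv=(Y-G\hat Z)-\rho+G(\hat Z-Z-v),$$
and the right side has norm at most $2^{\beta-\ell}+g+g2^{\beta-i}\le4g2^{\beta-i}$. So (10) holds, and $I\ge i\ge\ell$.

**Step 5: expectation.** On the event $\hat A\ne A^+$, (13) and Step 4 give
$$\|\hat Z-Z\|^2\le4^{\beta+j+1}\le C\,4^\beta\,2^{3T+I/4}.$$
If also $T=0$, then (13) gives $\bar\ell\ge\kappa/3>h$, which forces $I\ge\kappa/3$. By (9), (11) and independence, this event contributes at most
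$$C4^\beta\Big(\mathbb E[2^{3T};T>0]\,\mathbb E\,2^{I/4}+\mathbb E[2^{I/4};I\ge\kappa/3]\Big)\le C4^\beta2^{-\kappa/12}.$$

On the event $\hat A=A^+$, only flips below level $\beta$ remain. Summing over the highest of them bounds the contribution by $\sum_{b<\beta}cp\,4^{b+1}\le2cp\,4^\beta$. Since $4^\beta\le1+\|\zeta\|^2$, the lemma follows. ∎

## Appendix B. Proof of the lower bounds in Theorem 2

Consider a filter satisfying (3). The bound $e_{\rm tot}\ge n/C$ follows from $e_b\ge(\ln2)/a$. Fix a silent $q$ with $0<\|q\|\le2^n$, and put $\ell=\log\|q\|$. It suffices to prove
$$e_{\rm tot}\ge\frac{\ell^2}{Cw(q)},\qquad\text{and}\qquad e\ge\frac{\ell}{Cw(q)}\ \text{ if every }e_b=e.\tag{14}$$
For bounded $\ell$, both follow from the minimum bank energy. So assume that $\ell$, and hence $n$, exceeds a sufficiently large constant.

We will find two distant initial estimates whose measurements and faulty reads are hard to tell apart.

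**Step 1: many candidates.** Choose $N=n-O(1)$ so that $\|\xi\|$ and $\|F\xi\|$ are at most $2^{n-2}$ on $\mathcal B=[0,2^{N+3}]^c$. Average (3) for $k=0,1$ over $\xi\in\mathcal B$. We can then fix the filter's offline randomness so that
$$\operatorname{err}(\xi)=\|\bar x_0-\xi\|_2^2+\mathbb E\big[\|\bar x_1-\hat x_1\|_2^2\mathbf 1_{\Omega_1}\big]$$
has average at most $2\epsilon$ over $\mathcal B$.

Put $\mu=2^m\lambda_0\in[1/2,2^m]$. Let $X$ be uniform on $[2^N,2^{N+1})^c$. Let $s$ be independent and uniform on the set $\mathcal S$ of integers in $[\ell/4,\ell/2]$. Define
$$\xi_s=(X+q^{[s]})/\mu.$$
The digits of $q^{[s]}$ lie at levels at most $n+1-\ell/4\le N-2$. Hence $\xi_s\in\mathcal B$, and its density is at most $2^{(m+3)c}$ times the uniform density.

With $\epsilon'=2^{(m+3)c+4}\epsilon$, Markov's inequality gives $\operatorname{err}(\xi_s)\le\epsilon'$ with probability at least $7/8$. On this event,
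$$\phi_0(\xi_s)=\lfloor X\rfloor+q^{[s]}+o\tag{15}$$
for an integer vector $o$ with $\|o\|\le2^m\sqrt{\epsilon'}+1$. Let $M$ be the number of such offsets. It does not depend on $n$.

**Step 2: most candidates are cheap to reach.** Let $\Delta(Z,Z')$ be the total energy of the cells on which $Z$ and $Z'$ differ. It satisfies the triangle inequality.

Fix $o$ and $s$. Pass from $\lfloor X\rfloor+o$ to $\lfloor X\rfloor+o+q^{[s]}$ by adding one digit at a time. Every intermediate entry lies in $(0,2^{N+2})$ and is uniform modulo $2^N$. Adding $\pm2^j$ changes level $j+i$ only if a carry or borrow crosses $i$ levels. This has probability at most $2^{1-i}$, including at the top level $N+1$. The expected cost of that digit is thus at most $2\sum_{i\ge0}2^{-i}e_{j+i}$, where $e_b=0$ for $b\ge B$.

As $s$ varies, each digit of $q$ visits each level at most once. Averaging over $X$ and $s$ gives
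$$\mathbb E\,\Delta\big(\lfloor X\rfloor+o,\ \lfloor X\rfloor+o+q^{[s]}\big)\le\Lambda,\qquad\Lambda=\frac{4w(q)e_{\rm tot}}{|\mathcal S|}.$$
If every $e_b=e$, we may take $\Lambda=4w(q)e$ instead. With probability at least $7/8$, these costs are at most $8M\Lambda$ for all $M$ offsets simultaneously.

**Step 3: a confusable pair.** For some $X$, at least $\frac34|\mathcal S|>M$ values of $s$ satisfy the conclusions of both steps. Two of them, $s<s'$, have the same offset in (15). Put $\xi=\xi_s$ and $\xi'=\xi_{s'}$. Both have $\operatorname{err}\le\epsilon'$. The triangle inequality and (5) give
$$\Delta(\phi_0(\xi),\phi_0(\xi'))\le16M\Lambda,\qquad\|G(\xi-\xi')\|\le8g,\qquad\|\xi-\xi'\|\ge2^{-m}(2^{\ell/2-1}-2).$$

**Step 4: two-point bound.** We use Le Cam's argument. On a differing cell at level $b$, the two read distributions have common mass $2p_b\ge\exp(-ae_b)$. The signs agree, so the complete reads have common mass at least $\exp(-16aM\Lambda)$.

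The measurement $y_1$ is independent of the faults, with law $\mathcal N(G\xi,\Sigma)$ or $\mathcal N(G\xi',\Sigma)$. On the set $\{\|y_1-G\xi\|\le1\}$, both densities are at least $1/C$. Both innovations are bounded there, so $\Omega_1$ holds in both cases.

For the same read and measurement, the filter returns the same $\bar x_1$. The two Kalman estimates differ by
$$D(\xi-\xi')=F(\xi-\xi')-KG(\xi-\xi'),$$
which has norm at least $2^{\ell/2}/C$ because $F$ is invertible. Therefore
$$2\epsilon'\ge\exp(-16aM\Lambda)\,2^\ell/C.$$
This gives $\Lambda\ge\ell/C$. Since $|\mathcal S|\ge\ell/5$, (14) follows. ∎

## Appendix C. Proof of Theorem 4

**Part 1.** The first assertion is Theorem 3(1). For the second, take $b\le B-3$ and
$$\xi=2^{b-m}(1,0)^\top,\qquad\xi'=2^{b-m}(0,1)^\top.$$
The stored vectors differ in two cells of bank $b$. Their reads have common mass at least $2p_b(1-p_b)\ge p_b$.

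The measurement laws are identical, and $\|D(\xi-\xi')\|=2^{b-m}$. For large $n$, the event $\Omega_1$ holds in both cases on a set of measurements of probability at least $1/2$. As in Step 4 of Appendix B, $p_b4^{b-m}\le C\epsilon$. Taking logarithms and summing over $b$ gives (4).

**Part 2.** Here $g\le3$. If $q$ is silent and $2^i\le\|q\|<2^{i+1}$ with $i\ge4$, then $|q_1+\delta t\,q_2|\le6$ and $|q_2|\ge2^{i-2}$. So each such $q$ is silent only for $\delta t$ in an interval of length $48\cdot2^{-i}$. By (6) and the Borel–Cantelli lemma, $\sigma_n$ is bounded for almost every $\delta t$. Now apply Theorem 2.

**Part 3.** Put $\theta=2-\gamma\in(0,1)$. For $j\ge1$, choose $X_j$ independently and uniformly among the integers in $(j^{1/\theta},(j+1)^{1/\theta}]$. There are at least $\lfloor j^{1/\theta-1}\rfloor$ choices. Set
$$\delta t=1+\sum_{j\ge1}2^{-X_j}.$$
The vector $(-\lfloor2^{n-1}\delta t\rfloor,\,2^{n-1})^\top$ is silent. Its norm lies in $[2^{n-1},2^n]$ and its weight is at most $n^\theta+2$. Hence $\tau_n\ge n^\gamma/C$.

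For the upper bound, an interval of length $48\cdot2^{-i}$ meets at most 50 dyadic intervals of length $2^{-i}$. Each of these determines all $X_j$ with $j+1\le i^\theta$. For some $\eta>0$ and all large $i$, the probability that $\delta t$ lies in the given interval is therefore at most
$$50\prod_{j\le i^\theta-1}\lfloor j^{1/\theta-1}\rfloor^{-1}\le2^{-\eta i^\theta\log i}.$$

The number of vectors with $\|q\|<2^{i+1}$ and weight at most $\eta i^\theta/4$ is at most $(4i+9)^{\eta i^\theta/4}$. For large $i$ this is at most $2^{(\eta/2)i^\theta\log i}$.

By the interval bound of Part 2 and the Borel–Cantelli lemma, almost surely every nonzero silent vector has $w(q)\ge(\log\|q\|)^\theta/C$. For such a $\delta t$ we have $\sigma_n\le Cn^{1-\theta}$. Theorem 2 then shows that $E_n$ and $E_n^{\rm u}$ both have order $n^\gamma$. ∎
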